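# Almost Everywhere Convergence and Divergence of Rational Interpolation with Prescribed Poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** For each $n$, interpolate a continuous function on the unit circle by a rational function with $n+1$ prescribed nodes on the circle and $n$ prescribed poles off the circle. Let $\mu$ be a probability measure on the circle. We prove that nodes and poles can be chosen so that the interpolants of every continuous function converge to it $\mu$-almost everywhere if and only if $\mu$ is singular. The negative half extends the Erdős–Vértesi divergence theorem to arbitrary poles, with unbounded divergence when the Blaschke sums of the poles are unbounded. In the positive half the poles form a single sequence, and each of them may be placed on either side of the circle. For a generic singular measure, and with all degrees $n$ present, poles that stay away from the circle cannot give convergence. Almost everywhere failure of convergence is also proved on rectifiable curves and, for a suitable measure, on every compact set of positive analytic capacity.

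*Key words:* rational interpolation; prescribed poles; almost everywhere divergence; singular measures; Cauchy transform

*Mathematics Subject Classification:* 41A05; 41A20; 30E20; 42C05

## 1 Introduction

Rational functions with prescribed poles can replace polynomials in much of the theory of orthogonality and quadrature on the unit circle [4]. Bultheel, Cruz-Barroso and Lasarow [3] developed this theory for poles lying on both sides of the circle in any order. They showed that reflecting poles in the circle multiplies the spaces by a unimodular function, and that the rational Szegő quadrature gains nothing from the choice of sides. This leaves the broader question of what can be gained by choosing the poles at all. We answer it for the almost everywhere convergence of interpolation, the process on which these quadrature formulas are built.

For polynomials the situation is classical. Faber [7] proved that no array of nodes gives uniform convergence for all continuous functions. Grünwald [9] and Marcinkiewicz [10] constructed functions whose interpolants at the Chebyshev nodes diverge everywhere. Erdős and Vértesi [6] proved that for every array of nodes on an interval, some continuous function has interpolants that are unbounded at almost every point. Vértesi [19] obtained the corresponding result on the circle. Sharp local lower bounds for the Lebesgue function were found recently by Tao [15].

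With prescribed poles, mean convergence is known at Gaussian-type nodes [18]. Logarithmic estimates of Lebesgue constants are known for special nodes and poles, for example in [2, 13], and Berrut and Mittelmann [1] proposed to optimize the denominator numerically. Poles that approach the circle can resolve arbitrarily small scales, so one might hope that they remove the divergence. We know of no earlier almost everywhere divergence theorem for arbitrary nodes and poles, nor of a converse.

The purpose of this paper is to prove the following (Theorem 5.4).

> *Let $\mu$ be a probability measure on the unit circle. There are nodes on the circle and poles off the circle for which the interpolants of every continuous function converge to it $\mu$-almost everywhere if and only if $\mu$ is singular with respect to Lebesgue measure.*

Both halves hold in a stronger form. For arbitrary arrays of nodes and poles, a single continuous function fails to be recovered at Lebesgue almost every point. If the Blaschke sums of the poles are unbounded, the interpolants of a generic function are unbounded almost everywhere (Theorem 4.5). For singular $\mu$, one sequence of poles suffices, and the same nodes work for all the choices of sides allowed in [3] (Theorem 5.3). The freedom of the poles is needed here. For a generic singular measure, every scheme that contains all degrees and whose poles stay away from the circle diverges almost everywhere for some continuous function (Theorem 6.1).

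The proofs start from the barycentric formula, which writes the interpolant as a quotient of two Cauchy transforms. Such quotients are familiar from Poltoratski's work on boundary values [12], although we do not use his theorem. To obtain divergence, we reflect the poles as in [3] until the barycentric weights tend weakly to zero. The denominator is then controlled by the weak type inequality for the Cauchy transform. The numerator is made large on different small discs at different degrees, an idea going back to [9, 10]. The argument does not use [6], and it gives a short proof of the Erdős–Vértesi theorem. To obtain convergence, we combine a Calderón–Zygmund stopping time with the Hilbert inequality of Montgomery and Vaughan.

The paper is organized as follows. Section 2 fixes the notation, and Section 3 deals with the reflection of poles. Divergence is proved in Section 4 and convergence in Section 5. Section 6 treats poles that are not adapted to the measure, and Section 7 treats other compact sets.

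## 2 Basic definitions and notation

Let $\mathbb T$ be the unit circle, $\mathbb D$ the open unit disk, and $m$ the normalized Lebesgue measure on $\mathbb T$. We write $\mathcal P_n$ for the polynomials of degree at most $n$ and $D(x,r)$ for a closed disc. The norm $\|\cdot\|$ is the supremum norm of a function or the total variation of a measure. Convergence of measures is weak-star convergence.

A *scheme* on $\mathbb T$ consists, for every $n\ge0$, of distinct nodes $\xi_{n0},\dots,\xi_{nn}\in\mathbb T$ and of poles $\gamma_{n1},\dots,\gamma_{nn}\in\hat{\mathbb C}\setminus\mathbb T$. Poles may be repeated, and different rows need not be related. Each pole belongs to a pair
$$
\gamma_{nj}\in\{\alpha_{nj},\beta_{nj}\},\qquad \alpha_{nj}\in\mathbb D,\qquad \beta_{nj}=1/\overline{\alpha}_{nj}.
$$
(In [3] the letter $\gamma$ denotes the reflection of the pole.) Put $\varpi_{nj}(z)=z-\alpha_{nj}$ if $\gamma_{nj}=\alpha_{nj}$, and $\varpi_{nj}(z)=1-\overline\alpha_{nj}z$ otherwise. Define
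$$
\pi_n=\prod_{j=1}^n\varpi_{nj},\qquad \mathcal L_n=\frac{\mathcal P_n}{\pi_n},\qquad \omega_n(z)=\prod_{k=0}^n(z-\xi_{nk}),\qquad S_n=\sum_{j=1}^n(1-|\alpha_{nj}|).
$$
We call $S_n$ the Blaschke sums. The unique element of $\mathcal L_n$ that agrees with $f$ at the nodes is
$$
L_nf(z)=\sum_{k=0}^n f(\xi_{nk})\,\frac{\omega_n(z)\,\pi_n(\xi_{nk})}{\pi_n(z)\,\omega_n'(\xi_{nk})\,(z-\xi_{nk})}. \tag{2.1}
$$
More generally, a scheme on a compact set $K\subset\mathbb C$ consists of distinct nodes in $K$ and of polynomials $\pi_n\in\mathcal P_n$ without zeros on $K$. Then $L_n$ is again given by (2.1).

The Cauchy transform of a complex measure is $C\sigma(z)=\int (z-y)^{-1}\,d\sigma(y)$. Let
$$
\sigma_n=c_n\sum_{k=0}^n\frac{\pi_n(\xi_{nk})}{\omega_n'(\xi_{nk})}\,\delta_{\xi_{nk}},
$$
where $c_n>0$ is chosen so that $\|\sigma_n\|=1$. By partial fractions,
$$
C\sigma_n=c_n\frac{\pi_n}{\omega_n},\qquad L_nf=\frac{C(f\sigma_n)}{C\sigma_n}. \tag{2.2}
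$$

A probability measure $\nu$ on $K$ has *property* (W) if there is a constant $c_0$ such that
$$
\nu\{z:|C\sigma(z)|>t\}\le c_0\|\sigma\|/t \tag{W}
$$
for all $t>0$ and all finitely supported complex measures $\sigma$ on $K$. Such a measure has no atoms. Kolmogorov's weak type theorem says that $m$ has property (W); see [5, Chapter 3].

We write $\mathcal Mf=\sup_n|L_nf|$. The following category argument is of the type introduced by Saks [14].

**Lemma 2.1.** *Fix a scheme on $K$, a probability measure $\nu$ on $K$, and a closed subspace $\mathcal B$ of $C(K)$. Suppose that for every integer $M\ge2$ there is $g\in\mathcal B$ with $\|g\|\le1$ and $\nu\{\mathcal Mg\le M\}<1/M$. Then $\mathcal Mf=\infty$ holds $\nu$-a.e. for all $f$ in a dense $G_\delta$ subset of $\mathcal B$.*

*Proof.* Let $G_k$ be the set of $f\in\mathcal B$ with $\nu\{\mathcal Mf\le k\}<1/k$. It is open by Fatou's lemma, because $f\mapsto\mathcal Mf(z)$ is lower semicontinuous.

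Fix $f\in\mathcal B$ and $\delta>0$, and take $g$ as in the hypothesis. If $|L_ng(z)|>M$, the real $t$ with $|L_n(f+tg)(z)|\le k$ form a set of length at most $2k/M$. By Fubini's theorem, some $t\in[0,\delta]$ satisfies
$$
\nu\{\mathcal M(f+tg)\le k\}\le \frac1M+\frac{2k}{\delta M}.
$$
For large $M$ this is less than $1/k$, so $G_k$ is dense. Every $f\in\bigcap_kG_k$ has the required property. ∎

## 3 Reflection of the poles

On $\mathbb T$ we have $|z-\alpha|=|1-\overline\alpha z|$. Reflecting some of the poles therefore leaves $|\pi_n|$ unchanged on $\mathbb T$; this is the fact behind [3, Lemma 3.1]. The operator $L_n$ changes, but $|\sigma_n|$ and the values of $|C\sigma_n|$ on $\mathbb T$ do not. Hence we may choose the most convenient sides when we estimate these two quantities.

We say that a scheme on $K$ has *property* (H) if, along a subsequence, there are measures $\tilde\sigma_n$ such that
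$$
|\tilde\sigma_n|=|\sigma_n|,\qquad |C\tilde\sigma_n|=|C\sigma_n|\ \text{ on }K,\qquad \tilde\sigma_n\to0. \tag{H}
$$

**Lemma 3.1.** *A scheme on $\mathbb T$ with $\sup_nS_n=\infty$ has property* (H).

*Proof.* Take a subsequence with $S_n\to\infty$. Split $\{1,\dots,n\}$ into two sets $\mathbf a_n$ and $\mathbf b_n$, each contributing at least $(S_n-1)/2$ to $S_n$. Place the $j$th pole at $\alpha_{nj}$ for $j\in\mathbf a_n$ and at $\beta_{nj}$ for $j\in\mathbf b_n$. Let $\tilde\sigma_n$ be the measure of the resulting scheme. The first two conditions in (H) hold by the observation above.

The rational function $R_n=C\tilde\sigma_n$ has only simple poles, all on $\mathbb T$, so it lies in the Hardy space $H^{1/2}$. By (W), the integrals $\int|R_n|^{1/2}dm$ are bounded. By (2.2), $R_n$ is divisible by the Blaschke product $B_n$ with zeros $\alpha_{nj}$, $j\in\mathbf a_n$. Since $|R_n/B_n|^{1/2}$ is majorized by its Poisson integral, for $|z|\le1/2$ we get
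$$
|R_n(z)|\le c\,|B_n(z)|\le c\prod_{j\in\mathbf a_n}\Big(1-\frac{1-|\alpha_{nj}|}{3}\Big)\le c\,e^{-(S_n-1)/6},
$$
with $c$ independent of $n$. The Taylor coefficients of $R_n$ are $-\int y^{-k-1}d\tilde\sigma_n(y)$, $k\ge0$. Thus every moment of negative order tends to zero.

The same argument applies to
$$
u^{-1}R_n(1/u)=\sum_{k\ge0}u^k\int y^k\,d\tilde\sigma_n(y),
$$
whose numerator contains the factors $u-\overline\alpha_{nj}$, $j\in\mathbf b_n$. So all moments tend to zero. Since $\|\tilde\sigma_n\|=1$, it follows that $\tilde\sigma_n\to0$. ∎

## 4 Divergence almost everywhere

The arguments of this section apply to any compact set $K$, and we shall need that generality in Section 7. Fix a measure $\nu$ on $K$ with property (W).

Assume first that the scheme has property (H). After passing to a further subsequence, $|\sigma_n|$ converges to a probability measure $\rho$. Until the end of Proposition 4.3, the index $n$ runs through this subsequence. Put
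$$
U(x,r)=\int_{|y-x|>2r}\frac{d\rho(y)}{|x-y|},\qquad U(x)=\lim_{r\to0}U(x,r)\in[0,\infty].
$$
We have $U(x)>0$ unless $\rho=\delta_x$.

The first lemma shows that nodes which have been used before cannot carry all the weight.

**Lemma 4.1.** *For every finite set $F$, every $x$ and every $r>0$,*
$$
\liminf_{n}\int_{\{|y-x|>2r\}\setminus F}\frac{d|\sigma_n|(y)}{|x-y|}\ge\frac12\,U(x,r).
$$

*Proof.* Take a subsequence that realizes the lower limit and along which the restrictions of $\tilde\sigma_n$ to $F$ converge to a measure $a$. The restrictions of $\tilde\sigma_n$ to $K\setminus F$ then converge to $-a$. Those of $|\sigma_n|$ converge to $\rho-|a|$. Hence $|a|\le\rho-|a|$, which gives $\rho-|a|\ge\rho/2$. The function equal to $1/|x-y|$ for $|y-x|>2r$ and to zero elsewhere is lower semicontinuous, and the claim follows. ∎

Given $\eta,\varepsilon>0$, we call a disc $D=D(x,r)$ *good* if $\nu(D)>0$, $U(x,r)>0$, and
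$$
\limsup_n\ \nu\{z\in D:|C\sigma_n(z)|>\eta\,U(x,r)\}\le\varepsilon\,\nu(D). \tag{4.1}
$$

**Lemma 4.2.** *For all $\eta,\varepsilon>0$, $\nu$-almost every point is the centre of arbitrarily small good discs.*

*Proof.* Let $h$ be the density of the part of $\rho$ that is absolutely continuous with respect to $\nu$. By the differentiation theorem for Radon measures [11, Chapter 2], at $\nu$-almost every $x$,
$$
\frac{\rho(D(x,r))}{\nu(D(x,r))}\to h(x)<\infty\qquad (r\to0).
$$
Almost every $x$ also has arbitrarily small radii with $\nu(D(x,2r))\le8\nu(D(x,r))$. Indeed, otherwise $\nu(D(x,r))=O(r^3)$, and this can happen only on a $\nu$-null set. We also discard the atoms of $\rho$.

Take such a point and radius, and put $D=D(x,r)$. Let $\chi$ be continuous, with $0\le\chi\le1$, equal to $1$ on $D(x,3r/2)$ and to $0$ outside $D(x,2r)$. Since $\tilde\sigma_n\to0$, the functions $C((1-\chi)\tilde\sigma_n)$ tend to zero uniformly on $D$. Applying (W) to $\chi\tilde\sigma_n$ gives, for every $t>0$,
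$$
\limsup_n\nu\{z\in D:|C\sigma_n(z)|>t\}\le\frac{2c_0\,\rho(D(x,2r))}{t}\le\frac{16c_0\,(h(x)+o(1))}{t}\,\nu(D).
$$
Here $o(1)$ refers to $r\to0$ and does not depend on $t$. With $t=\eta U(x,r)$, this proves the lemma at the points where $h(x)=0$ or $U(x)=\infty$. For $\nu=m$ there are no other points to consider, since $h(x)>0$ implies $\rho(D(x,r))\ge cr$ for small $r$, and therefore $U(x)=\infty$.

For general $\nu$, it remains to treat the set where $h>0$ and $U<\infty$. By Egorov's theorem it is, up to a null set, a countable union of compact sets $E$ with the following two properties: $h$ is bounded below on $E$ by a positive constant, and $\int_{D(x,\delta)}|x-z|^{-1}d\rho(z)\to0$ uniformly for $x\in E$ as $\delta\to0$.

If $x$ is a point of $E$ nearest to $y\in\mathbb C$, then $|z-x|\le2|z-y|$ for all $z\in E$. Since $h\nu\le\rho$, it follows that
$$
\kappa(\delta):=\sup_{y\in\mathbb C}\int_{E\cap D(y,\delta)}\frac{d\nu(z)}{|z-y|}\to0\qquad(\delta\to0).
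$$
Replace the Cauchy kernel by the continuous kernel $\overline{(z-y)}/\max(|z-y|,\delta)^2$. The modified transform of $\tilde\sigma_n$ tends to zero uniformly on $E$. It differs from $C\tilde\sigma_n$ by at most $\kappa(\delta)$ in $L^1(\nu|_E)$. Thus $\int_E|C\sigma_n|\,d\nu\to0$.

The left side of (4.1) is therefore at most $\nu(D\setminus E)$. So all small discs centred at a $\nu$-density point of $E$ are good. ∎

**Proposition 4.3.** *Assume* (W) *and* (H). *For every $M\ge2$ there is a function $g$ on a finite subset of $K$, with $|g|\le1$, such that every continuous extension of $g$ satisfies $\nu\{\mathcal Mg\le M\}<1/M$.*

*Proof.* Put $\varepsilon=1/(6M)$ and $\eta=\varepsilon/(4M)$. By Lemma 4.2 and the Vitali covering theorem for Radon measures [11, Theorem 2.8], there are disjoint good discs $D_1,\dots,D_J$ whose union has measure greater than $1-\varepsilon$. We choose one degree for each disc in turn, and define $g$ at the nodes of that degree.

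Suppose that $g$ is already defined on the finite set $F$ of all nodes belonging to the degrees chosen so far. Let $D=D(x,r)$ be the next disc. Put $\varphi(y)=(x-y)/|x-y|$ for $|y-x|>2r$, and $\varphi(y)=0$ otherwise. If $z\in D$ and $|y-x|>2r$, then $u=(z-x)/(x-y)$ satisfies $|u|\le1/2$. Hence
$$
\operatorname{Re}\frac{\varphi(y)}{z-y}=\frac1{|x-y|}\operatorname{Re}\frac1{1+u}\ge\frac{2}{3|x-y|}.
$$
By Lemma 4.1 and (4.1), we can fix a large $n$ with the following two properties. First,
$$
V(z):=\int_{K\setminus F}\frac{\varphi(y)}{z-y}\,d|\sigma_n|(y)\quad\text{satisfies}\quad |V(z)|\ge\tfrac14U(x,r)\quad\text{for all }z\in D.
$$
Second, $|C\sigma_n|\le\eta U(x,r)$ on $D$ outside a set of measure $2\varepsilon\nu(D)$.

At the nodes of degree $n$ outside $F$, define $g$ by $g\sigma_n=t\varphi|\sigma_n|$, where $t\in[0,1]$ is still free. Then $C(g\sigma_n)=b+tV$, where the contribution $b$ of the nodes in $F$ does not depend on $t$.

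For each $z\in D\setminus F$, the inequality $|b(z)+tV(z)|\le\varepsilon|V(z)|$ holds for a set of $t$ of length at most $2\varepsilon$. By Fubini's theorem we can fix $t$ so that it holds only on a subset of $D$ of measure at most $2\varepsilon\nu(D)$. By (2.2),
$$
|L_ng|>\frac{\varepsilon\,U(x,r)/4}{\eta\,U(x,r)}=M
$$
on $D$ outside a set of measure $4\varepsilon\nu(D)$.

Later steps do not change $g$ at the nodes of degree $n$. After $J$ steps, the total exceptional set has measure at most $5\varepsilon<1/M$. ∎

If (H) fails, then $\sigma_n$ does not tend to zero. In that case even smooth functions cause failure.

**Lemma 4.4.** *Assume* (W), *and suppose that $\sigma_n\to\sigma\ne0$ along a subsequence. Then there is $f\in C^\infty(\mathbb C)$ such that, for $\nu$-almost every $z$, the sequence $L_nf(z)$ does not converge to $f(z)$.*

*Proof.* Take $y_0\in\operatorname{supp}\sigma$. For each $j\ge1$ choose a smooth function $f_j$, supported in $D(y_0,1/j)$, with
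$$
\Big|\int f_j\,d\sigma\Big|>\frac12\int|f_j|\,d|\sigma|.
$$
Let $|z-y_0|>3/j$. On the support of $f_j$ we have $|(z-y_0)/(z-y)-1|\le1/2$. Hence, along the subsequence,
$$
C(f_j\sigma_n)(z)\to C(f_j\sigma)(z)\ne0.
$$
By (W) and Fatou's lemma, $\liminf|C\sigma_n(z)|<\infty$ along the same subsequence for almost every $z$. By (2.2), $L_nf_j(z)$ does not tend to $f_j(z)=0$ for almost every $z$ with $|z-y_0|>3/j$.

Choose $\lambda_j>0$ so that $\sum\lambda_jf_j$ converges absolutely in every $C^k$ norm, and consider $f=\sum t_j\lambda_jf_j$ with $t\in[0,1]^{\mathbb N}$. For fixed $z$, the functions that satisfy $L_nf(z)\to f(z)$ form a linear space. For almost every $z$, some $f_j$ lies outside this space. With the other coordinates fixed, at most one value of $t_j$ puts $f$ into it. By Fubini's theorem, almost every $t$ gives a function with the required property. ∎

**Theorem 4.5.** *Consider an arbitrary scheme on $\mathbb T$.*

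(a) *There is $f\in C(\mathbb T)$ such that, for $m$-almost every $z$, the sequence $L_nf(z)$ does not converge to $f(z)$.*

(b) *If $\sup_nS_n=\infty$, then $\limsup_n|L_nf(z)|=\infty$ holds $m$-almost everywhere for all $f$ in a dense $G_\delta$ subset of $C(\mathbb T)$. The same is true with the disk algebra in place of $C(\mathbb T)$.*

*Proof.* Assume (H). A function on a finite subset of $\mathbb T$ with $|g|\le1$ extends to an element of the disk algebra of norm at most $1$, by the Rudin–Carleson theorem [8, Chapter II]. Proposition 4.3 and Lemma 2.1 then give the conclusion of (b) in both spaces. Together with Lemma 3.1 this proves (b), and it proves (a) whenever (H) holds. If (H) fails, a subsequence of $\sigma_n$ has a nonzero limit, and (a) follows from Lemma 4.4. ∎

When all poles are $0$ or $\infty$, part (b) gives the polynomial and trigonometric divergence theorems of [19].

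**Remark 4.6.** In the setting of [3], let $\mu$ be the orthogonality measure, and take as nodes the zeros of the para-orthogonal rational function of degree $n+1$. The associated quadrature has positive weights and integrates $|R|^2$ exactly for $R\in\mathcal L_n$ [3, Section 7]. Hence $\|L_nf\|_{L^2(\mu)}\le\|f\|$. If $\sum(1-|\alpha_j|)$ diverges over the poles on each side of $\mathbb T$, then $\bigcup\mathcal L_n$ is dense in $C(\mathbb T)$. So $L_nf\to f$ in $L^2(\mu)$ for every continuous $f$, by the classical Erdős–Turán argument. Theorem 4.5(b) shows that, for generic $f$, the same interpolants are unbounded at Lebesgue almost every point.

## 5 Convergence for singular measures

In this section $\mu$ is a singular probability measure; it may have atoms. Choose a Möbius transformation that maps $\mathbb T$ onto $\mathbb R\cup\{\infty\}$ and sends a point of $\mu$-measure zero to $\infty$. The space $\mathcal L_n$ consists of all rational functions whose poles, counted with multiplicity, are among the prescribed ones. The problem is therefore invariant under this transformation.

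So we may assume that $\mu$ is a singular measure on $\mathbb R$, that the nodes are real, and that the poles are finite and nonreal. Reflection becomes complex conjugation, and the functions to be interpolated are bounded and uniformly continuous.

For a polynomial $q$ and a set $X$ of $\deg q+1$ real points, put
$$
L[X,q]f=I_X(qf)/q,
$$
where $I_X$ denotes polynomial interpolation at $X$. Real zeros of $q$ are allowed for the moment. Two elementary facts will be used. At a point where $q$ does not vanish, $L[X,q]f$ depends continuously on $q$, uniformly for $\|f\|\le1$. Moreover, for real $t\notin X$,
$$
L[X\cup\{t\},(x-t)q]f=L[X,q]f\qquad\text{away from }t. \tag{5.1}
$$
We write $\|g\|_0=\int\min(1,|g|)\,d\mu$, taking the integrand to be $1$ where $g$ is undefined.

We need the weighted Hilbert inequality of Montgomery and Vaughan [20, Theorem 2]. If finitely many real points $x_j$ and numbers $d_j>0$ satisfy $|x_j-x_k|\ge d_j$ for all $k\ne j$, then
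$$
\Big|\sum_{j\ne k}\frac{u_j\overline u_k}{x_j-x_k}\Big|\le\frac{3\pi}2\sum_j\frac{|u_j|^2}{d_j}. \tag{5.2}
$$
Equivalently, the real skew-symmetric matrix with entries $\sqrt{d_jd_k}/(x_j-x_k)$, $j\ne k$, has norm at most $3\pi/2$.

The next lemma is the main step. It constructs a Cauchy transform in which, on most of the measure, one nearby term dominates the sum of the others. This remains so when the other terms are multiplied by any fixed bounded coefficients.

**Lemma 5.1.** *Let $K\subset\mathbb R$ be compact with $\mu(K)>0$, let $Z\subset\mathbb R\setminus K$ be finite, and let $0<\delta<1$. There are distinct real points $x_0,\dots,x_N$, weights $w_k>0$ and disjoint compact sets $E_k\subset K$ with the following properties.*

(a) *$\mu(K\setminus\bigcup_kE_k)<\delta$, $\operatorname{dist}(x_k,K)<\delta$, and $|x-x_k|\le\min(\delta,w_k)$ for $x\in E_k$.*

(b) *$\sum_kw_k/|z-x_k|\le\delta$ for all $z\in Z$.*

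(c) *Whenever $|c_k|\le1$ for all $k$,*
$$
\sum_j\int_{E_j}\frac{|x-x_j|}{w_j}\,\Big|\sum_{k\ne j}\frac{c_kw_k}{x-x_k}\Big|\,d\mu(x)\le\delta.
$$

*Proof.* Put $A=18/\delta$ and $K_1=K$. We construct the nodes in generations. At the start of generation $s$ we have a compact set $K_s$ of positive measure, disjoint from $Z$, from the earlier nodes and from the earlier sets $E_k$. Choose $H_s\ge1$ such that
$$
\sum_{\text{earlier }k}\frac{w_k}{|x-x_k|}\le\frac{\delta H_s}3,\qquad x\in K_s. \tag{5.3}
$$

For $\lambda>1/\delta$, consider the maximal half-open dyadic intervals $I$ with $\mu(I\cap K_s)>\lambda|I|$. Because $\mu$ is singular, they cover $\mu$-almost all of $K_s$. They are disjoint and have total length at most $1/\lambda$. By maximality,
$$
\lambda|I|<\mu(I\cap K_s)\le2\lambda|I|. \tag{5.4}
$$

Take finitely many of these intervals that carry at least half the mass of $K_s$. Their total length is at least $\mu(K_s)/(4\lambda)$. By the elementary Vitali lemma, there is a subfamily $\{I_j\}$ whose concentric dilates $AI_j$ are disjoint, and such that the intervals $3AI_j$ cover the finite family. Consequently,
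$$
m_s:=\sum_j\mu(I_j\cap K_s)\ge\lambda\sum_j|I_j|\ge\frac{\mu(K_s)}{12A}. \tag{5.5}
$$

The nodes of generation $s$ are the centres $x_j$ of the $I_j$, and their weights are $w_j=H_s|I_j|$. These nodes lie within $1/\lambda$ of $K_s$, and their total weight is at most $H_s/\lambda$. We fix $\lambda$ so large that they differ from the earlier nodes and that
$$
\sum_{k\text{ of generation }s}\frac{w_k}{|x-x_k|}\le\frac{2^{-s}\delta}{3}\qquad\text{on $Z$ and on all earlier sets }E_k. \tag{5.6}
$$

Now choose compact sets $E_j\subset I_j\cap K_s$ and $K_{s+1}\subset K_s\setminus\bigcup_jI_j$ that together omit less than $2^{-s-1}\delta$ of the mass of $K_s$. By (5.5),
$$
\mu(K_{s+1})\le\Big(1-\frac1{12A}\Big)\mu(K_s).
$$
We stop as soon as $\mu(K_{s+1})<\delta/2$, which happens after finitely many generations. Then (a) holds by construction, and (b) follows from (5.6).

To prove (c), let $x\in E_j$ with $j$ of generation $s$. We have $|x-x_j|/w_j\le1/(2H_s)$. By (5.3) and (5.6), the earlier and the later generations each contribute at most $\delta/6$ to the integrand.

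For the rest of the proof, indices run over generation $s$. Put
$$
h_j=\sum_{k\ne j}\frac{c_k|I_k|}{x_j-x_k}.
$$
Since $|x-x_j|\le|I_j|/2$ and $|x-x_k|\ge|x_j-x_k|/2$,
$$
\Big|\sum_{k\ne j}\frac{c_k|I_k|}{x-x_k}-h_j\Big|\le|I_j|\sum_{k\ne j}\frac{|I_k|}{(x_j-x_k)^2}\le\frac{|I_j|}{A}\int_{|y-x_j|\ge A|I_j|/2}\frac{dy}{(y-x_j)^2}=\frac4{A^2}.
$$
The second inequality uses the convexity of $(y-x_j)^{-2}$ on each of the disjoint intervals $AI_k$.

Applying (5.2) with $d_j=A|I_j|/2$ gives
$$
\sum_j|I_j||h_j|^2\le\Big(\frac{3\pi}A\Big)^2\sum_j|I_j|,\qquad\text{and hence}\qquad\sum_j|I_j||h_j|\le\frac{3\pi}A\sum_j|I_j|.
$$
By (5.4), the interactions within generation $s$ contribute to (c) at most
$$
\frac12\sum_j\mu(E_j)\Big(|h_j|+\frac4{A^2}\Big)\le\lambda\sum_j|I_j|\Big(|h_j|+\frac4{A^2}\Big)\le\frac{12}{A}\,m_s .
$$
The sets $I_j\cap K_s$ are disjoint over all generations, so $\sum_sm_s\le1$. The sum in (c) is therefore at most $\delta/3+12/A=\delta$. ∎

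To obtain a single sequence of poles, we must be able to keep the poles already chosen.

**Lemma 5.2.** *Let $\mathcal Q$ be a finite set of polynomials of the same degree $\ell\ge1$, without real zeros, and let $0<\varepsilon<1$. There are a monic polynomial $p$ of some degree $N\ge0$ with only real zeros, a set $X$ of $\ell+N+1$ real points, and a Borel map $\theta:\mathbb R\to\mathbb R$ such that $\|\theta(x)-x\|_0<\varepsilon$ and*
$$
\max_{q\in\mathcal Q}\ \sup_{\|f\|\le1}\big\|L[X,qp]f-f\circ\theta\big\|_0<\varepsilon. \tag{5.7}
$$

*Proof.* Choose a set $Z=\{z_1,\dots,z_\ell\}$ of real points that are not atoms of $\mu$. Choose a compact set $K\subset\mathbb R\setminus Z$ with $\mu(K)>1-\varepsilon/2$. Apply Lemma 5.1 with $\delta<\operatorname{dist}(K,Z)/2$, and put $\sigma=\sum_kw_k\delta_{x_k}$.

Since the weights are positive, $C\sigma$ has a zero between any two consecutive nodes. Let $p$ be the monic polynomial with these $N$ zeros, and let $X=Z\cup\{x_0,\dots,x_N\}$. Put $\theta=x_j$ on $E_j$, and $\theta(x)=x$ elsewhere. Then $\|\theta(x)-x\|_0\le\delta$.

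For $q\in\mathcal Q$, let $W=q/\prod_i(x-z_i)$, and let $b_i$ be the residue of $W$ at $z_i$. The product $W\,C\sigma$ is a constant multiple of $qp/\prod_{\xi\in X}(x-\xi)$. As in (2.2), we get $L[X,qp]f=T_f/T_1$, where
$$
T_f(x)=\sum_k\frac{f(x_k)W(x_k)w_k}{x-x_k}+\sum_i\frac{f(z_i)\,b_i\,C\sigma(z_i)}{x-z_i}.
$$
For $x\in E_j$, define $e_f(x)$ by
$$
T_f(x)=\frac{W(x_j)w_j}{x-x_j}\,\big(f(x_j)+e_f(x)\big),
$$
with $e_f(x_j)=0$.

The numbers $|W(x_k)|$ are bounded above and away from zero, independently of $\delta$. The sums $\sum_i|b_i|/|x-z_i|$ are bounded on $K$. Parts (a), (b) and (c) of Lemma 5.1 therefore give
$$
\int_{\bigcup E_j}|e_f|\,d\mu\le c\,\delta\qquad(\|f\|\le1),
$$
where $c$ depends only on $\mathcal Q$, $Z$ and $K$.

On $E_j$ the interpolant equals $(f(x_j)+e_f)/(1+e_1)$. Considering separately $|e_1|\le1/2$ and $|e_1|>1/2$, we find
$$
\min\big(1,|L[X,qp]f-f(x_j)|\big)\le2\big(|e_f|+|e_1|\big).
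$$
This also holds at the zeros of $p$, where $e_1=-1$. So the left side of (5.7) is at most $\varepsilon/2+\delta+4c\delta$, and it suffices to take $\delta$ small. ∎

**Theorem 5.3.** *Let $\mu$ be a singular probability measure on $\mathbb T$. There are a sequence $(\alpha_j)_{j\ge1}$ in $\mathbb D$ and an array of nodes on $\mathbb T$ with the following property. For every choice of sides $\gamma_j\in\{\alpha_j,1/\overline\alpha_j\}$, the scheme with poles $\gamma_{nj}=\gamma_j$ satisfies*
$$
\lim_{n\to\infty}L_nf=f\quad\mu\text{-almost everywhere, for every }f\in C(\mathbb T).
$$
*One can require that $(\alpha_j)$ contains any given sequence in $\mathbb D$ as a subsequence.*

*Proof.* We continue on the real line, where the given sequence becomes a sequence of nonreal points $\tau_s$. Poles are specified up to conjugation. Start with $n_1=0$ and a set $X_0$ consisting of one node.

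Suppose that the first $n_s$ poles and the node sets $X_n$, $n\le n_s$, have been chosen. Let $\mathcal Q_s$ be the finite set of monic denominators of degree $n_s$ obtained from all choices of sides. Apply Lemma 5.2 with $\varepsilon=2^{-s}$ and
$$
\mathcal Q=\{(x-\tau_s)q,\ (x-\overline\tau_s)q:\ q\in\mathcal Q_s\}.
$$
This gives $p$, $N$, $X$ and $\theta_s$.

By continuity in the denominator and dominated convergence, the left side of (5.7) is upper semicontinuous as a function of the zeros of $p$. We may therefore move these zeros slightly, so that they become distinct real points $t_1,\dots,t_N$ which are neither atoms of $\mu$ nor elements of $X_{n_s}$. For the same reason, (5.7) remains true when $p$ is replaced by $\prod_k(x-t_k\mp i\eta)$, for all choices of signs and all small $\eta>0$.

The next poles are $t_1\pm i\eta,\dots,t_N\pm i\eta$, followed by $\tau_s$ or $\overline\tau_s$. Put $n_{s+1}=n_s+N+1$ and
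$$
X_{n_s+j}=X_{n_s}\cup\{t_1,\dots,t_j\}\quad(1\le j\le N),\qquad X_{n_{s+1}}=X.
$$
Let $\Delta_s(x)$ be the supremum of $|L_{n_s+j}f(x)-L_{n_s}f(x)|$ over $0\le j\le N$, over $\|f\|\le1$, and over all choices of sides. By (5.1), $\Delta_s(x)\to0$ as $\eta\to0$ for every $x\notin\{t_1,\dots,t_N\}$, hence $\mu$-almost everywhere. We fix $\eta$ so small that also $\|\Delta_s\|_0<2^{-s}$. This completes the inductive step.

Now fix the sides and a function $f$ with $\|f\|\le1$. We have
$$
\sum_s\Big(\|L_{n_{s+1}}f-f\circ\theta_s\|_0+\|\theta_s(x)-x\|_0+\|\Delta_s\|_0\Big)<\infty .
$$
So each of the three sequences of functions tends to zero almost everywhere. The first two give $L_{n_s}f\to f$ almost everywhere, by the continuity of $f$. The third extends this to all intermediate degrees. ∎

In particular, we may take $\alpha_j=0$ infinitely often and choose both sides infinitely often. Then $\bigcup\mathcal L_n$ contains all Laurent polynomials, and $S_n\to\infty$. For generic $f$, the same interpolants then converge $\mu$-almost everywhere and are unbounded $m$-almost everywhere.

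We can now state the main result.

**Theorem 5.4.** *For a probability measure $\mu$ on $\mathbb T$, the following are equivalent.*

(i) *The measure $\mu$ is singular with respect to $m$.*

(ii) *There is a scheme on $\mathbb T$ such that $L_nf\to f$ holds $\mu$-almost everywhere for every $f\in C(\mathbb T)$.*

(iii) *There is such a scheme with $\gamma_{nj}=\gamma_j$ independent of $n$ and with $\bigcup_n\mathcal L_n$ dense in $C(\mathbb T)$.*

*Proof.* Theorem 5.3 and the observation after it show that (i) implies (iii). Clearly (iii) implies (ii). If (ii) holds, the function of Theorem 4.5(a) is recovered on a set of full $\mu$-measure and of Lebesgue measure zero. This gives (i). ∎

## 6 Poles that are not adapted to the measure

The poles in Theorem 5.3 depend on $\mu$ and come very close to the circle. We show that neither feature can be avoided in general. The probability measures on $\mathbb T$ form a compact metric space under weak-star convergence. Arrays of poles are given the product topology of $\prod_n(\hat{\mathbb C}\setminus\mathbb T)^n$.

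**Theorem 6.1.** *Let $\mathcal K$ be a countable union of compact sets of pole arrays, and suppose that $\sup_nS_n=\infty$ for every array in $\mathcal K$. There is a residual set of singular probability measures $\mu$ with the following property. For every scheme with poles in $\mathcal K$ and arbitrary nodes, some $f\in C(\mathbb T)$ satisfies*
$$
\limsup_n|L_nf|=\infty\qquad\mu\text{-almost everywhere}.
$$
*This applies to the family of all arrays with $\sup_{n,j}|\alpha_{nj}|<1$, and to any single array with unbounded Blaschke sums.*

*Proof.* Since countable intersections of residual sets are residual, we may assume that $\mathcal K$ is compact. For an integer $M\ge2$, let $\mathcal U_M$ be the set of $\mu$ such that every scheme with poles in $\mathcal K$ admits $g\in C(\mathbb T)$ with $\|g\|\le1$ and $\mu\{\mathcal Mg\le M\}<1/M$.

We claim that every absolutely continuous $\mu_0$ is an interior point of $\mathcal U_M$. Otherwise there are measures $\mu_i\to\mu_0$, and for each $i$ a scheme $(L_n^{(i)})_n$ that admits no such $g$ for $\mu_i$. By a diagonal argument, we may assume that all nodes converge and that the pole arrays converge in $\mathcal K$.

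Suppose first that the limiting nodes are distinct in every row, so that the limit is a scheme. By Theorem 4.5(b), there are $g$ with $\|g\|\le1$ and an integer $N$ such that the open set
$$
V=\Big\{\max_{n\le N}|L_ng|>M+1\Big\}
$$
has $\mu_0(V)>1-1/M$. By (2.1), $L_n^{(i)}g\to L_ng$ uniformly for each $n$. Also $\liminf_i\mu_i(V)\ge\mu_0(V)$. So $g$ is admissible for large $i$, a contradiction.

Suppose next that in some row $n$ the $k$th node has the same limit as another node. Then $\omega_n'(\xi_{nk})\to0$ as $i\to\infty$, while $|\pi_n|$ stays bounded above and away from zero on $\mathbb T$. Let $V$ be an open set with $\mu_0(V)>1-1/M$ whose closure avoids the limiting nodes of this row. Choose $g_i$ of norm $1$, equal to $1$ at the $k$th node and to $0$ at the other nodes of the row. By (2.1), $|L_n^{(i)}g_i|\to\infty$ uniformly on $V$. This is again a contradiction, and the claim follows.

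Absolutely continuous measures are dense, so $\bigcap_M\mathcal U_M$ is residual. Lemma 2.1 gives the asserted divergence for each measure in this intersection.

Finally, it is well known that the singular measures are residual. Indeed, the measures for which some open set $V$ has $m(V)<1/k$ and $\mu(V)>1-1/k$ form an open set, and this set contains all finitely supported measures. The intersection over $k$ consists of singular measures. ∎

Thus there are singular measures for which interpolation by Laurent polynomials diverges almost everywhere for some continuous function, whatever the nodes, while rational interpolation with suitable poles converges almost everywhere for all continuous functions.

**Remark 6.2.** Theorem 6.1 uses the fact that a scheme has a row for every degree. It makes no claim about subsequences of degrees chosen after $\mu$ is known. By contrast, the proofs in Sections 3 and 4 apply equally to any subsequence of rows.

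## 7 Other compact sets

Section 4 gives the following alternative in the plane.

**Theorem 7.1.** *Let $\nu$ be a probability measure with property* (W) *on a compact set $K\subset\mathbb C$. Every scheme on $K$ satisfies at least one of the following.*

(a) *There is $f\in C^\infty(\mathbb C)$ such that, for $\nu$-almost every $z$, the sequence $L_nf(z)$ does not converge to $f(z)$.*

(b) *For all $f$ in a dense $G_\delta$ subset of $C(K)$, we have $\limsup_n|L_nf|=\infty$ $\nu$-almost everywhere.*

*If $\pi_n=1$ for all $n$, and $K$ has empty interior and connected complement, then* (b) *holds.*

*Proof.* If $\sigma_n$ does not tend to zero, Lemma 4.4 gives (a). Otherwise (H) holds with $\tilde\sigma_n=\sigma_n$. Proposition 4.3, Tietze's extension theorem and Lemma 2.1 then give (b).

If $\pi_n=1$, then $\sigma_n$ is a multiple of the divided difference of order $n$, so it annihilates $\mathcal P_{n-1}$. Under the stated conditions on $K$, the polynomials are dense in $C(K)$ by Lavrentiev's theorem [8, Chapter II]. Hence $\sigma_n\to0$. ∎

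To find measures with property (W) we use three known results, all presented in [17]. Call a finite measure $\nu$ *admissible* if $\nu(D(x,r))\le cr$ for all discs and the truncated Cauchy integral operators are uniformly bounded on $L^2(\nu)$.

1. An admissible measure satisfies (W), with $\sigma$ supported anywhere in the plane (Nazarov, Treil and Volberg [21]).
2. Arc length on a compact piece of a Lipschitz graph is admissible (Calderón; Coifman, McIntosh and Meyer).
3. Every compact set of positive analytic capacity carries a nonzero admissible measure (Tolsa [16]).

**Corollary 7.2.**

(a) *For every scheme on a rectifiable curve $K$, some $f\in C(K)$ fails to be the limit of $L_nf$ at almost every point with respect to arc length. For polynomial interpolation on a rectifiable Jordan arc, the interpolants of a generic $f\in C(K)$ are unbounded at almost every point.*

(b) *Every compact set $K$ of positive analytic capacity carries a nonatomic probability measure $\nu$ such that, for every scheme on $K$, some $f\in C(K)$ fails to be the limit of $L_nf$ at $\nu$-almost every point.*

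*Proof.* Up to a set of length zero, a rectifiable curve is a countable union of compact pieces of rotated Lipschitz graphs. Add the arc length measures of these pieces with sufficiently small positive coefficients, and normalize. By results 1 and 2, this gives a measure that is equivalent to arc length on $K$ and has property (W). Theorem 7.1 now gives (a). Part (b) follows in the same way from results 1 and 3. ∎

For $K=[-1,1]$, the second statement of (a) is the theorem of Erdős and Vértesi [6]. Real-valued examples are obtained from a complex-valued $f$ by taking $\operatorname{Re}f+t\operatorname{Im}f$ for almost any real $t$. The first statement of (a) covers every linear barycentric rational interpolant without poles on the interval, whatever its nodes and weights.

## 8 Conclusion

We have determined the measures on the unit circle for which some choice of nodes and poles makes rational interpolation converge almost everywhere for all continuous functions. They are exactly the singular measures. On the absolutely continuous part no choice of poles helps, and the freedom to reflect poles introduced in [3] is what yields unbounded divergence when the Blaschke sums are unbounded. For singular measures, poles adapted to the measure achieve what Laurent polynomials in general cannot, and the side on which each pole lies is immaterial.

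The construction in Section 5 is an existence proof. It gives no rate of convergence and no uniform bound for the interpolants. We do not know whether its nodes can be taken to be the rational Szegő nodes of $\mu$, nor what the exact analog of Theorem 5.4 is for general measures in the plane.
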